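\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Optimal two-layer segmentation and the failure of the max-cut/min-bisection conjecture in degrees three and four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal two-layer segmentation of a balanced regular digraph is a minimum bisection of its underlying graph. Zdeborov\'a and Boettcher conjectured that in a random $d$-regular graph on $N$ vertices the minimum bisection and the maximum cut add up to the number of edges, up to $o(N)$. We disprove this for $d=3$ and $d=4$: along an infinite sequence of sizes, the sum falls short by a positive multiple of $N$. For these two degrees we also determine where their more general prediction holds when the couplings have a ferromagnetic bias. The ground-state energy density of the $\pm J$ model at zero magnetization converges to the spin glass value if and only if the unconstrained one does. The proof assumes no replica ansatz, and the gap it gives is not explicit.
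\end{abstract}

\section{Introduction}

Many optimization problems on networks ask for a division of the vertices into groups of equal size. In the $D$-segmentation problem of Xu and Zhou \cite{XZ}, the vertices of a directed graph (digraph) are placed on $D$ equal layers so that as few arcs as possible point upward. They studied this problem with the cavity method as a route to the minimum feedback arc set. They also called for a rigorous analysis, beginning with balanced regular random (BRR) digraphs, in which every in-degree and out-degree equals $\alpha$. In such a digraph every cut is crossed equally often in both directions. The case $D=2$ is therefore the minimum bisection problem on a regular graph.

The accepted picture of that problem goes back to the 1980s \cite{FA,MP,WS}. A minimum bisection is a ground state of a ferromagnet at zero magnetization. On a random regular graph this constraint is expected to remove all ferromagnetic order, so that the energy is that of the $\pm J$ spin glass. Zdeborov\'a and Boettcher \cite{ZB} made this precise. They conjectured that the ground-state energy density at zero magnetization does not depend on the fraction of ferromagnetic edges, and in particular that
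\begin{equation}\label{eq:ZB}
 \mathrm{MaxCut}(G)+\mathrm{MinBis}(G)=\frac{dN}{2}+o(N)
\end{equation}
for a random $d$-regular graph $G$ on $N$ vertices; see also \cite[Open Problem 8.5]{Ban}. The analogous relation can fail on Erd\H os--R\'enyi graphs, an effect attributed to degree fluctuations \cite{ZB,SZ}.

Dembo, Montanari and Sen \cite{DMS} proved (\ref{eq:ZB}) up to an error $o(\sqrt d)N$ as $d\to\infty$. For fixed $d$, Huang \cite{Huang} proved that the constrained energy density converges when ferromagnetic edges have probability at most one half. Coja-Oghlan, Loick, Mezei and Sorkin \cite{CLMS} established upper bounds on the maximum cut predicted in \cite{ZB}. Aronow and Lopatto \cite{AL} showed that the maximum cut and the maximum bisection agree to leading order.

Here we show that (\ref{eq:ZB}) is false for $d=3$ and $d=4$. We also show, for these degrees, that as the ferromagnetic bias increases the general conjecture stops being true exactly at the threshold of the unconstrained model. That threshold was estimated with the cavity method in \cite{CKR}.

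The mechanism is the degeneracy of the ground states. Just above the threshold, the unconstrained model has gained an extensive amount of energy over the spin glass, but its ferromagnetic order is weak. It also has a positive density of small clusters that can be reversed at no cost. Reversing some of them cancels the magnetization and keeps the gain. To turn this into a proof we must exclude an abrupt onset of order, and we must exclude a magnetization hidden in very large clusters of almost zero cost.

Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:cavity} develops a rigorous cavity theory at zero temperature, which removes the first obstacle, and Sec.~\ref{sec:ground} removes the second. In Sec.~\ref{sec:alg} a resampling procedure balances a ground state, and the theorems follow. Section~\ref{sec:end} lists what remains open.

\section{Model}\label{sec:model}

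Throughout, $d\in\{3,4\}$. Take an even number $N$ of vertices, give each of them $d$ half-edges, and pair the half-edges uniformly at random. Give the edges independent signs $J=\pm1$ of mean $t$. An edge $ik$ is \emph{violated} by $\sigma\in\{\pm1\}^N$ if $\sigma_i\sigma_k=-J$, and the energy of $\sigma$ is the number of violated edges. Let $U_N(t)$ be the expected minimum energy, and let $B_N(t)$ be the expected minimum subject to $\sum_i\sigma_i=0$. Then
\[
 U_N(1)=0,\qquad B_N(1)=\EE\,\mathrm{MinBis},\qquad U_N(-1)=dN/2-\EE\,\mathrm{MaxCut}.
\]

We use some standard facts. Changing one edge moves each minimum by at most one, so
\begin{equation}\label{eq:lip}
 |U_N(t)-U_N(t')|\le N|t-t'| .
\end{equation}
Removing a bounded number of vertices and re-pairing the freed half-edges moves each minimum by a bounded amount. By Azuma's inequality, each minimum deviates from its mean by $y\sqrt N$ with probability at most $2e^{-cy^2}$. The graph is simple with probability bounded away from zero, and it is then uniform \cite{Wor}.

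By \cite[Theorem 3.3]{Huang}, $B_N(0)/N$ converges. At $t=0$, gauge invariance lets us take the ground state uniformly distributed, and then $O(\sqrt N)$ flips balance it on average. Hence the spin glass energy density
\[
 u=\lim U_N(0)/N=\lim B_N(0)/N
\]
exists. Since $d>2$, a union bound over the $2^N$ configurations gives $u>0$.

The following observation underlies the combinatorial interpolation method \cite{BGT,Salez,Huang}.

\begin{lemma}\label{lem:edge}
Let $E$ be any energy function on a nonempty subset of $\{\pm1\}^V$, and let $w>0$. There are positive semidefinite matrices $K^+,K^-$, with entries in $[-w,w]$, such that adding $w\one\{\sigma_i\sigma_k=-J\}$ to $E$ raises its minimum by $\frac12(K^+_{ik}-JK^-_{ik})$.
\end{lemma}

\begin{proof}
Let $K_y(i,k)$ be the value of $\sigma_i\sigma_k$ if this is constant on $\{E\le\min E+y\}$, and zero otherwise. Constancy is an equivalence relation on $V$, so both $K_y$ and its entrywise absolute value are positive semidefinite. The rise equals $\int_0^w\one\{K_y(i,k)=-J\}\,dy$. Take $K^+=\int_0^w|K_y|\,dy$ and $K^-=\int_0^wK_y\,dy$.
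\end{proof}

\begin{lemma}\label{lem:mono}
If $-1\le t\le t'\le1$, then $U_N(t')\le U_N(t)+O(\sqrt N)$ and $B_N(t')\le B_N(t)+O(\sqrt N)$.
\end{lemma}

\begin{proof}
Leave out $\lceil\sqrt N\rceil$ edges, and raise the mean signs of the others one at a time. Given the rest of the graph, the current edge joins a random pair among at least $2\sqrt N$ half-edges. The average of $K^-$ over these pairs is at least $-O(N^{-1/2})$. So each step raises either expected minimum by at most $O(N^{-1/2})$.
\end{proof}

By Lemma~\ref{lem:mono} and (\ref{eq:lip}), the set of $t\in[0,1]$ with $U_N(t)/N\to u$ is an interval $[0,t_c]$, and $t_c<1$. This defines the ferromagnetic threshold $t_c$.

\begin{theorem}\label{thm:sharp}
Let $d\in\{3,4\}$. If $0\le t\le t_c$, then $B_N(t)/N\to u$. If $t_c<t\le1$, then
\[
 \liminf_{N\to\infty}B_N(t)/N<u .
\]
\end{theorem}

\begin{theorem}\label{thm:ZB}
Let $d\in\{3,4\}$. There are $c,C>0$ such that, for every large $N_0$, the interval $[N_0,CN_0]$ contains an even $N$ for which a uniformly random simple $d$-regular graph $G$ on $N$ vertices satisfies
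\[
 \mathrm{MaxCut}(G)+\mathrm{MinBis}(G)\le \frac{dN}2-cN
\]
with probability at least $1-e^{-cN}$. In particular, (\ref{eq:ZB}) is false for these degrees.
\end{theorem}

A random two-layer segmentation of a digraph with $M$ arcs has about $M/4$ upward arcs. Let $R_{\min}$ and $R_{\max}$ be the smallest and largest possible numbers; the first is $R_0(2)$ in \cite{XZ}. They need not lie symmetrically about $M/4$.

\begin{corollary}\label{cor}
Generate a BRR digraph with $\alpha=2$ by pairing outgoing and incoming half-edges uniformly. There is $c>0$ such that $R_{\min}+R_{\max}\le M/2-cN$ with probability tending to one along an infinite sequence of even $N$.
\end{corollary}

These results rest on the next statement. It says that if new vertices cost almost as much as they do in the spin glass, then the balance constraint costs almost nothing.

\begin{proposition}\label{prop}
Let $d\in\{3,4\}$. There are $\eta>0$, an even $L>0$ and $N_*$ with the following property. If $N\ge N_*$ is even, $t\in[0,1]$, and
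\begin{equation}\label{eq:hyp}
 U_N(t)\ge uN/2,\qquad U_{N+L}(t)-U_N(t)\ge(u-\eta)L,
\end{equation}
then $B_N(t)\le U_N(t)+N^{2/3}$.
\end{proposition}

\section{Zero-temperature cavity theory}\label{sec:cavity}

From here to the end of Sec.~\ref{sec:resample} we suppose that Proposition~\ref{prop} is false, and we study a limit of counterexamples. The method belongs to the cavity schemes of \cite{ASS,CP}. The perturbation below enforces a form of stochastic stability \cite{AC}.

\subsection{Gadgets and the perturbed system}

A \emph{gadget} is a finite set of new spins, with an arbitrary rational-valued energy function and a finite list of \emph{legs}. A leg is a signed edge with one end at a spin of the gadget. We \emph{attach} the gadget to a graph by joining its legs to distinct, uniformly random, unused half-edges. Enumerate all gadgets as $\Gamma_1,\Gamma_2,\ldots$.

For each $j$, make the following choices in order.
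\begin{enumerate}
\item Let $k_1,\ldots,k_j$ be uniform on $\{1,\ldots,j\}$. Let $r$ be uniform on $\{r_j,\ldots,2r_j\}$, where $r_j\ge j$ exceeds $j$ times the total number of legs of $\Gamma_1,\ldots,\Gamma_j$.
\item Let $K_j\ge1$ bound the change in energy caused by deleting $2r_j$ edges and attaching up to $j$ copies of each of these gadgets. Fix an even $L_j\ge jK_j$.
\item Take a counterexample $(N_j,t_j)$ to the proposition with $\eta=1/j$ and $L=L_j$. We may take $N_j$ so large that every constant below that depends only on $j$ is $N_j^{o(1)}$. Let $N$ be uniform on $\{N_j,\ldots,N_j+L_j-1\}$.
\end{enumerate}
The random choices are independent. The \emph{perturbed system} has $N$ vertices with $d$ half-edges each, $m=\lfloor dN/2\rfloor-r$ random edges with signs of mean $t_j$, and $k_i$ attached copies of $\Gamma_i$. Its parameter $\mathbf p=(N,m,k_1,\ldots,k_j)$ has one essential property: translation by any fixed integer vector changes its law by $o(1)$ in total variation.

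Attach one further gadget $\Gamma$. Let $\mathcal E_\Gamma(\zeta)$ be the minimum total energy when the spins of $\Gamma$ equal $\zeta$, less the minimum before attachment. This vector is bounded uniformly in $j$. Pass to a subsequence along which $t_j\to t$ and every $\mathcal E_\Gamma$ converges in law. From now on $\mathcal E_\Gamma$ denotes the limit. Put
\[
 \Phi(\Gamma)=\EE\min\mathcal E_\Gamma,\qquad Z_\Gamma=\operatorname{argmin}\mathcal E_\Gamma .
\]
We extend $\Phi$ linearly, so that it averages over random gadgets.

A modification of $\Gamma$ that leaves the legs alone acts deterministically on $\mathcal E_\Gamma$. In particular, if a rational function $\varepsilon\varphi$ is added to the energy of $\Gamma$, dominated convergence gives
\begin{equation}\label{eq:deriv}
 \lim_{\varepsilon\downarrow0}\frac{\Phi(\Gamma+\varepsilon\varphi)-\Phi(\Gamma)}{\varepsilon}=\EE\min_{Z_\Gamma}\varphi .
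\end{equation}
Taking $\varphi=-\one_A$ yields $\PP(Z_\Gamma\cap A\ne\emptyset)$. Thus $\Phi$ determines the law of $Z_\Gamma$.

Three elementary operations preserve $\Phi$. We may reverse a spin of the gadget, together with the signs of its legs. We may replace a path of two unit edges, whose middle spin has no other interaction, by one edge with the product sign. Finally, a spin pinned by a sufficiently large penalty may be split into several pinned copies that share out its edges and legs.

\subsection{Cavity equations}

A \emph{rooted} gadget has a distinguished spin. The product $XY$ of two rooted gadgets identifies their roots, and $X^*$ is $X$ with its root reversed. Write $1$ for the bare root and $\ell_\pm$ for a root with one leg of sign $\pm$. Put
\[
 a=\tfrac12(\ell_++\ell_-),\qquad b=\tfrac12(\ell_+-\ell_-),\qquad z=a+tb .
\]
So $z^k$ is a spin with $k$ legs whose signs are independent of mean $t$. Since $a^*=a$ and $b^*=-b$, we have $\Phi(a^kb^l)=0$ for odd $l$. Also $\Phi(1)=\Phi(a)=0$.

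\begin{lemma}\label{lem:cavity}
\emph{(i)} $\Phi(\Gamma\sqcup\Gamma')=\Phi(\Gamma)+\Phi(\Gamma')$.

\emph{(ii)} Replacing a leg of any gadget by an edge of the same sign to the root of a copy of $z^{d-1}$ adds $\Phi(z^{d-1})$ to $\Phi$.

\emph{(iii)} $\Phi(z^d)-\frac d2\bigl[\Phi(a^2)+t\Phi(b^2)\bigr]\ge u$.
\end{lemma}

\begin{proof}
Let $F(\mathbf p)$ be the expected minimum energy given $\mathbf p$. For a fixed nonnegative integer vector $\mathbf v$, the difference $F(\mathbf p+\mathbf v)-F(\mathbf p)$ is bounded uniformly in $j$. Along a further subsequence its mean has a limit $\lambda(\mathbf v)$. Approximate translation invariance makes $\lambda$ additive, which proves (i).

For (ii), first attach a new vertex by $d-1$ edges, and regard its last half-edge as unused. After random relabelling, this is the system with parameter $\mathbf p+(1,d-1,0,\ldots)$ and a uniformly chosen unused half-edge, conditioned on an event of probability $1-N^{-1+o(1)}$. Now attach the original gadget $\Gamma$, using that half-edge for the chosen leg. This step has bounded cost, whose mean therefore tends to $\Phi(\Gamma)$.

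Similarly, attaching a vertex by $d$ edges gives the system $\mathbf p+(1,d,0,\ldots)$ conditioned on an event of probability $1-N^{-1+o(1)}$. By Azuma's inequality, the conditioning changes the mean energy by $N^{-1/2+o(1)}$. Hence $\lambda(1,d)=\Phi(z^d)$. A new edge acts like the gadget $\ell_+z$, so $\lambda(0,1)=\Phi(a^2)+t\Phi(b^2)$. The left side of (iii) is thus $\lambda(2,d)/2$. The average over $N$ that defines this quantity telescopes to
\[
 \frac{U_{N_j+L_j}(t_j)-U_{N_j}(t_j)+O(K_j)}{L_j}\ge u-o(1).\qedhere
\]
\end{proof}

Apply (ii) to the second leg of $\ell_\pm\ell_+$. The sum and the difference of the two resulting equations are
\begin{equation}\label{eq:self}
 \Phi(az^{d-1})=\Phi(a^2)+\Phi(z^{d-1}),\qquad \Phi(bz^{d-1})=\Phi(b^2).
\end{equation}

\subsection{Two inequalities}

\begin{lemma}\label{lem:psd}
The symmetric form $[X,Y]=\Phi(XY^*)$ is positive semidefinite on linear combinations of rooted gadgets whose coefficients sum to zero.
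\end{lemma}

\begin{proof}
Let $X=\sum_ic_iX_i$, and take the disjoint union of $k$ copies of each $X_i$. Join the roots of two different copies, of types $i$ and $i'$, by a negative edge of large weight $w$. By additivity this raises $\Phi$ by $\Phi(X_iX_{i'}^*)-\Phi(X_i)-\Phi(X_{i'})$, and $w$ can be chosen independently of $k$. By Lemma~\ref{lem:edge}, these numbers are the off-diagonal entries of a positive semidefinite matrix with entries bounded by $w$. Test this matrix on the weights $c_i/k$ and let $k\to\infty$. The terms $\Phi(X_i)$ cancel because $\sum_ic_i=0$.
\end{proof}

We write $\|X\|^2=[X,X]$. The second inequality is the usual interpolation bound for the spin glass \cite{FL,FLT,PT}, expressed in our notation. For a rooted gadget $X$, let $\hat X$ consist of a new root joined to the root of $X$ by an edge of uniform sign.

\begin{lemma}\label{lem:guerra}
For every random rooted gadget $X$ taking finitely many values,
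\[
 \mathcal P(\hat X):=\Phi(\hat X^d)-\tfrac d2\Phi(\hat X^2)\le u .
\]
\end{lemma}

\begin{proof}
Let $n$ be even. Form two pools: the $dn$ half-edges of $n$ new spins, and the roots of $dn$ independent copies of $X$. Put $q=dn-\lceil n^{2/3}\rceil$. The random gadget $G_k$ has $q-k$ edges between the pools, and $k$ edges each placed inside a pool chosen by a fair coin. The edges use distinct random elements and have uniform signs. Except with probability $e^{-\Omega(n^{1/3})}$, which we may ignore, each pool keeps at least $n^{2/3}/2$ unused elements.

Couple $G_k$ and $G_{k+1}$ so that they share $q-1$ edges. Let $\nu_1,\nu_2$ be the uniform distributions on the unused parts of the two pools. Lemma~\ref{lem:edge} gives
\[
 \Phi(G_{k+1})-\Phi(G_k)=\tfrac14\EE\,(\nu_1-\nu_2)^{\mathsf T}K^+(\nu_1-\nu_2)+O(n^{-2/3}).
\]
Hence $\Phi(G_0)\le\Phi(G_q)+o(n)$. Completing the pairings and using additivity, we find
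\[
 \Phi(G_0)=n\Phi(\hat X^d)+o(n),\qquad \Phi(G_q)=U_n(0)+\tfrac{dn}2\Phi(\hat X^2)+o(n).
\]
Let $n\to\infty$.
\end{proof}

If $X$ equals $1$ with probability $\delta$ and $\ell_+$ otherwise, then $\hat X$ is equivalent to $a+\delta(1-a)$. Thus
\begin{equation}\label{eq:trial}
 \mathcal P\bigl(a+\delta(1-a)\bigr)\le u\qquad(0\le\delta\le1).
\end{equation}

\subsection{Disappearance of the ferromagnetic bias}

The next lemma is where the smallness of $d$ is essential.

\begin{lemma}\label{lem:rigid}
We have $\mathcal P(a)=u$. If $t>0$, then $\Phi(\Gamma)$ does not depend on the signs of the legs of $\Gamma$.
\end{lemma}

\begin{proof}
We first show that $\mathcal P(a)=u$, and that $\|b^2\|=0$ if $t>0$.

For $d=4$, expansion and (\ref{eq:self}) give
\[
 \Phi(z^4)=\Phi(a^4)+6t^2\Phi(a^2b^2)+t^4\Phi(b^4),\qquad
 \Phi(b^2)=3t\Phi(a^2b^2)+t^3\Phi(b^4).
\]
Lemma~\ref{lem:cavity}(iii) becomes $\mathcal P(a)-t^4\|b^2\|^2\ge u$. Both claims now follow from (\ref{eq:trial}).

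For $d=3$ we have $\Phi(z^3)=\Phi(a^3)+3t^2\Phi(ab^2)$ and $\Phi(b^2)=2t\Phi(ab^2)$. Lemma~\ref{lem:cavity}(iii) becomes $\mathcal P(a)\ge u$, so equality holds in (\ref{eq:trial}) at $\delta=0$. The derivative there is nonpositive, which means $2\Phi(a^2)\le\Phi(a^3)$. The first equation of (\ref{eq:self}) reads
\[
 \Phi(a^3)-2\Phi(a^2)=t^2\bigl(\Phi(b^2)-\Phi(ab^2)\bigr)=t^2\bigl([ab,b]-\|b\|^2\bigr).
\]
For $t>0$, the Cauchy--Schwarz inequality then gives $\|ab\|\ge\|b\|$. Next put $c_k=\|\ell_+^kb\|^2=\|\ell_-^kb\|^2$. We have
\[
 c_k=[(\ell_+\ell_-)^kb,b]\le\sqrt{c_{2k}c_0},\qquad c_k=O(k+1).
\]
Iterating along powers of two yields $c_1\le c_0$. By the parallelogram law, $\|ab\|^2+\|b^2\|^2=c_1\le\|b\|^2$. Hence $\|b^2\|=0$.

Now let $t>0$ in either degree, and let $Y$ be a strongly pinned root. Splitting the pinned spin and using additivity gives $\Phi(b^2Y^*)=0$. Therefore
\[
 -\|b\|^2=\Phi(b^2)=[b^2,1-Y]=0 .
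\]
For every rooted gadget $X$ it follows that $\Phi(Xb)=-[X-1,b]=0$, that is, $\Phi(X\ell_+)=\Phi(X\ell_-)$. Any leg of any gadget can be written in this form.
\end{proof}

Whether or not $t=0$, legs with independent signs of mean $t$ can now be replaced by legs with uniform signs. This changes neither $\Phi$ nor the law of the set of minimizers.

\section{Theoretical results on the ground states}\label{sec:ground}

\subsection{Product structure}

\begin{lemma}\label{lem:prod}
Almost surely, $Z_{\Gamma\sqcup\Gamma'}$ is the product of its two projections.
\end{lemma}

\begin{proof}
Let $\varphi$ depend on the spins of $\Gamma$, and $\varphi'$ on those of $\Gamma'$. With all minima taken over $Z_{\Gamma\sqcup\Gamma'}$, the variable $\min(\varphi+\varphi')-\min\varphi-\min\varphi'$ is nonnegative. Its mean is zero by additivity and (\ref{eq:deriv}). Take $-\varphi$ and $-\varphi'$ to be indicators of single configurations.
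\end{proof}

Consider countably many copies of the infinite $d$-regular tree. A finite collection of finite subtrees, in different copies, defines a gadget: its edges are positive, and legs of uniform sign bring all degrees to $d$. By Lemmas~\ref{lem:cavity}(ii) and~\ref{lem:rigid}, growing a subtree by one vertex adds a constant to $\Phi$, whatever energy terms are placed on the old spins. By (\ref{eq:deriv}) and additivity, the laws of the minimizer sets are therefore consistent under projection.

Together with Lemma~\ref{lem:prod}, this defines a product $Z_1\times Z_2\times\cdots$ of random nonempty closed sets of configurations, one on each tree. The sequence is exchangeable. Its law is unchanged by an automorphism of one tree, or by replacing one $Z_i$ with $-Z_i$. We do not claim that the factors are independent. We use only that an exchangeable sequence of events satisfies
\begin{equation}\label{eq:exch}
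 \PP(A_1\cap A_2)\ge\PP(A_1)^2 .
\end{equation}

Call a vertex \emph{free} if it takes both values in $Z=Z_1$, and \emph{frozen} otherwise. For adjacent free vertices, draw an arrow $v\to w$ if $\zeta_v\le\zeta_w$ for all $\zeta\in Z$. An edge may carry both arrows.

\begin{lemma}\label{lem:arrows}
Almost surely, $Z$ consists of all configurations that take the frozen values and satisfy $\zeta_v\le\zeta_w$ for every arrow $v\to w$.
\end{lemma}

\begin{proof}
Work in a finite subtree. A nonempty slice $\{\zeta\in Z:\zeta_v=s\}$ is the minimizer set of the gadget with $v$ pinned. By Lemma~\ref{lem:prod}, it is a product over the branches at $v$. Induction on the subtree shows that a configuration lies in $Z$ as soon as it agrees on each edge with some member of $Z$.

An edge cannot show both violating patterns $(+,-)$ and $(-,+)$. If it did, both would remain optimal after the edge is deleted, with the minimum lowered by one. By Lemma~\ref{lem:prod}, the pattern $(+,+)$ would then be optimal as well. The edge could be restored at no cost, a contradiction. Hence an edge with two free ends carries an arrow, and it shows both $(+,+)$ and $(-,-)$. Its patterns are exactly those that its arrows allow. An edge with a frozen end imposes no further restriction.
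\end{proof}

\subsection{A stability inequality}

For two vertices $v,w$ at distance $k$, and independent uniform signs $s,s'$, put
\[
 I_k=\EE\Bigl[\min_Z(s\zeta_v+s'\zeta_w)-\min_Zs\zeta_v-\min_Zs'\zeta_w\Bigr],\qquad \Lambda_k=(d-1)^kI_k .
\]
The bracket is nonnegative. It equals $2$ if the path from $v$ to $w$ follows the arrows and $(s,s')=(-,+)$. Thus
\begin{equation}\label{eq:path}
 \PP(\text{a given path of length $k$ follows the arrows})\le2I_k .
\end{equation}
The next lemma is a zero-temperature form of the de Almeida--Thouless stability condition.

\begin{lemma}\label{lem:stab}
$\liminf_k\Lambda_k<\infty$.
\end{lemma}

\begin{proof}
Let $X$ be the $(d-1)$-ary rooted tree with levels $0,\ldots,H-1$, with $d-1$ legs of uniform sign at each vertex of the last level. With probability $\delta$, add the energy $\varepsilon s\zeta_v$, where $v$ is a uniform vertex of this tree and $s$ is a uniform sign. Up to the elementary operations, $\hat X^d$ and $\hat X^2$ are subtrees of the regular tree.

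At $\varepsilon=0$, Lemma~\ref{lem:cavity}(ii) gives $\mathcal P(\hat X)=\mathcal P(a)=u$. By Lemma~\ref{lem:guerra}, the right derivative in $\varepsilon$ is nonpositive. Compute it by (\ref{eq:deriv}) and expand in $\delta$. The linear terms cancel, because $\EE\min_Zs\zeta_v$ does not depend on $v$. The quadratic term gives
\[
 \binom d2\EE\,I_{h+h'+2}-\frac d2\,\EE\,I_{h+h'+1}\le0,
\]
where $h,h'$ are the levels of two independent uniform vertices. Level $h$ has $(d-1)^h$ vertices, so
\[
 0\ge\sum_{h,h'=0}^{H-1}(\Lambda_{h+h'+2}-\Lambda_{h+h'+1})=\sum_{k=H+1}^{2H}\Lambda_k-\sum_{k=1}^H\Lambda_k .
\]
Hence $\sum_{k\le2^i}\Lambda_k\le2^i\Lambda_1$ for all $i$.
\end{proof}

\subsection{Absence of infinite directed paths}

Lemma~\ref{lem:stab} says that the arrows are at most critical. To exclude infinite paths at criticality we use a local modification, in the spirit of the insertion arguments of percolation theory \cite{BK}.

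Take an edge in each of two trees, and subdivide these edges by new vertices $x$ and $y$. If $d=4$, identify $x$ with $y$. If $d=3$, join them by a positive edge. This \emph{splice} is again a $d$-regular tree. Extend each member of $Z_1$ to $x$ in all ways that agree with at least one of its two neighbours, and do the same for $Z_2$ and $y$. Let $Z_1*Z_2$ be the set of pairs of such extensions with $\zeta_x=\zeta_y$.

On finite subtrees, subdivision preserves the minimum energy, and tying $x$ to $y$ cannot lower it. So whenever $Z_1*Z_2$ is nonempty, it is the minimizer set of the spliced gadget. Passing from cylinder events to all measurable events, we obtain
\begin{equation}\label{eq:splice}
 \PP(Z_1*Z_2\in\mathcal A)\le\PP(Z\in\mathcal A)
\end{equation}
for every measurable family $\mathcal A$ of nonempty closed sets.

\begin{lemma}\label{lem:finite}
Almost surely, only finitely many vertices can be reached from any vertex by following the arrows. The same holds when the arrows are followed backward.
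\end{lemma}

\begin{proof}
Call a path \emph{good} if it is the beginning of an infinite self-avoiding path that follows the arrows. Let $A_i$ be the event that a fixed oriented edge of the $i$th tree is good. By K\"onig's lemma and the symmetry $Z\mapsto-Z$, it suffices to prove $\PP(A_1)=0$.

Fix a path $\gamma_k=(v_0,\ldots,v_k)$ that starts with the fixed edge of the first tree. Call an index $0<i<k$ a \emph{fork} if $(v_0,\ldots,v_i,w)$ is good for some $w\ne v_{i+1}$. Let $f(\gamma_k)$ be the number of forks. If $\gamma_k$ is good, then at least $f(\gamma_k)+1$ good paths of length $k$ start with the same edge. So on $A_1$ the sum of $1/(f+1)$ over these good paths is at least one, and
\begin{equation}\label{eq:count}
 \PP(A_1\cap A_2)\le(d-1)^{k-1}W_k,\qquad W_k=\EE\,\frac{\one\{\gamma_k\text{ good}\}\,\one_{A_2}}{f(\gamma_k)+1}.
\end{equation}

Suppose that $\gamma_k$ is good and $A_2$ holds. For some $1\le i\le k$, splice $v_{i-1}v_i$ with the fixed edge of the second tree. Before they are tied, both $x$ and $y$ can take either value. Hence $Z_1*Z_2$ projects onto all of $Z_1$ and onto all of $Z_2$, and the arrows on the unsubdivided edges are unchanged. The two subdivided arrows pass through $x$ and $y$, and $\zeta_x=\zeta_y$. The lengthened path is therefore good. It has its old forks and exactly one more, at index $i$. By (\ref{eq:splice}),
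\[
 W_k\le\EE\,\frac{\one\{\gamma_{k+1}\text{ good, and $i$ is a fork}\}}{f(\gamma_{k+1})},
\]
with $0/0=0$. Summing over $i$ and using (\ref{eq:path}) gives $kW_k\le2I_{k+1}$. By (\ref{eq:exch}) and (\ref{eq:count}), $\PP(A_1)^2\le2\Lambda_{k+1}/k$. Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\section{Applications to balanced ground states}\label{sec:alg}

\subsection{Resampling a ground state}\label{sec:resample}

We return to the finite perturbed systems and finish the proof of Proposition~\ref{prop}.

\paragraph{The local limit.}
Choose two independent uniform roots $o,o'$ among the $N$ vertices, and fix a radius. As in the proof of Lemma~\ref{lem:cavity}(ii), the system with these two balls marked is within $o(1)$ in total variation of a perturbed system with two trees attached. The edges and legs of these trees have independent signs of mean $t_j$.

Call a configuration \emph{low} if its energy is within $\varepsilon_j$ of the minimum. Let $\varepsilon_j\downarrow0$ slowly enough. Then, for every fixed radius, the set of restrictions of low configurations to the two balls converges in law, jointly with the edge signs, to the restriction of
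\begin{equation}\label{eq:local}
 \tau Z_1\times\tau Z_2 .
\end{equation}
Here $\tau_v$ is the product of the edge signs between $v$ and its root. By Lemma~\ref{lem:rigid}, the edge signs are independent of $(Z_1,Z_2)$.

By the first condition in (\ref{eq:hyp}), a ground state violates a positive fraction of the edges on average. So with positive probability a fixed edge is violated by some member of $Z_1$. By (\ref{eq:exch}), this has positive probability in two trees at once. Splicing these two edges makes $x$ free. By (\ref{eq:splice}),
\begin{equation}\label{eq:free}
 \PP(o\text{ is free in }Z)>0 .
\end{equation}

\paragraph{The procedure.}
In the finite system, call a vertex free if low configurations give it both values. For adjacent free vertices $v,w$, say that the assignment $(v,s)$ \emph{implies} $(w,s')$ if every low configuration with $\sigma_v=s$ has $\sigma_w=s'$. The \emph{closure} of $(v,s)$ consists of $(v,s)$ and all assignments reached from it by chains of implications.

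Start from an exact ground state. Give each vertex an independent uniform time in $[0,1]$ and an independent uniform sign $s_v$. In order of time, each free vertex $v$ overwrites the current configuration with the closure of $(v,s_v)$. It does so only if the closure is consistent, lies within distance $R$ of $v$, and leaves the total energy unchanged. The output $\sigma^*$ is an exact ground state.

For fixed $R$, the output at a vertex depends on distant data only through a chain of decreasing times with steps of length at most $2R+1$. Such a chain of length $k$ exists with probability at most $C_R^k/k!$. The procedure therefore passes to the local limit, along a subsequence on which the initial ground state also converges locally.

In the limit (\ref{eq:local}), Lemma~\ref{lem:finite} shows that every closure is finite and that every vertex belongs to finitely many closures. By Lemma~\ref{lem:arrows}, overwriting a member of $\tau Z$ with a closure gives another member of $\tau Z$. The two minimize the same cost on a large ball and agree near its boundary, so they violate equally many edges there. Thus a move is refused only when its radius exceeds $R$.

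Let $R$ tend to infinity slowly with $j$. The local limit of $\sigma^*$ then has a description that does not involve the initial ground state. A frozen vertex has its frozen value. A free vertex has the value written by the last of the chosen closures that contains it.

\paragraph{Balancing.}
Replace $Z_2$ by $-Z_2$ and reverse all $s_v$ in the second tree, keeping the edge signs. This preserves the joint law and reverses the output in the second tree only. Let $\chi_v$ be any bounded function of the edge signs and output spins near $v$ that is unchanged when all these spins are reversed. Then
\begin{equation}\label{eq:zero}
 \EE\Bigl(\frac1N\sum_v\sigma^*_v\chi_v\Bigr)^2=\EE\,\sigma^*_o\chi_o\,\sigma^*_{o'}\chi_{o'}\longrightarrow0 .
\end{equation}

Call a connected set of at most $K$ vertices \emph{loose} if all its half-edges belong to graph edges, $\sigma^*$ is constant on it, and reversing it preserves the energy. For large fixed $K$, the root lies in a loose set with limiting probability $\phi>0$. Indeed, by (\ref{eq:free}) it is free with positive probability. Overwriting with the closure of its opposite value then reverses a finite connected set on which $\tau\sigma^*$ is constant. If this set has at most $K$ vertices, all its edges are positive with conditional probability at least $2^{-K}$, and in that case it is loose.

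Apply (\ref{eq:zero}) with $\chi=1$, and with $\chi_v$ the indicator that $v$ lies in a loose set. For large $j$, the following holds with probability at least $\phi/3$. We have $\sum_v\sigma_v^*=o(N)$, and at least $\phi N/5$ vertices of each sign lie in loose sets. Choose greedily $\Omega(N)$ disjoint, mutually nonadjacent loose sets of the majority sign. Reverse them one at a time until $|\sum_v\sigma_v|\le2K$. The result is still a ground state, and at most $K$ further flips give $|\sum_v\sigma_v|\le1$.

So with probability bounded away from zero, the constrained and unconstrained minima of the perturbed system differ by at most $dK$. The perturbed system can be coupled with the original model on $N_j$ vertices so that each minimum changes by $N_j^{o(1)}$. Concentration gives $B_{N_j}(t_j)-U_{N_j}(t_j)=O(\sqrt{N_j})$. This contradicts the choice of $(N_j,t_j)$ and proves Proposition~\ref{prop}.\qed

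\subsection{The gain at zero magnetization}

It remains to find sizes and biases at which the proposition applies and the energy is below the spin glass value.

\begin{lemma}\label{lem:scale}
For every $\delta>0$ there are $c,C>0$ with the following property. If $N_0$ is even and large, $t\in[0,1]$, and $U_{N_0}(t)\le(u-\delta)N_0$, then $B_N(t)\le(u-c)N$ for some even $N\in[N_0,CN_0]$.
\end{lemma}

\begin{proof}
We may assume $\delta\le\min(u,\eta)/4$. Take $c=\delta/4$ and $C=3^{2+1/\delta}$, and suppose that the conclusion fails. By Lemma~\ref{lem:mono}, $B_N(t')\ge(u-\delta/2)N$ for all $t'\le t$ and all even $N$ in the interval. Write $g(N,t')=uN-U_N(t')$.

Suppose that $g(N,t')\ge\delta N$ with $0\le t'\le t$. Then $B_N(t')-U_N(t')>N^{2/3}$. By Proposition~\ref{prop},
\[
 g(N,t')>uN/2\qquad\text{or}\qquad g(N+L,t')>g(N,t')+\eta L .
\]
In the second case $g(N+L,t')\ge\delta(N+L)$, so the argument can be repeated. Stop when the first case occurs or the size has doubled. This gives $N'\in[N,3N]$ with $g(N',t')\ge2\delta N'$. Since $g(N',0)=o(N')$, the bound (\ref{eq:lip}) shows that $t'\ge\delta$ and $g(N',t'-\delta)\ge\delta N'$.

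We can thus lower the bias by $\delta$ while at most tripling the size. Starting from $(N_0,t)$, this can be done more than $1/\delta$ times within the interval. That is impossible, because the bias stays nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $0\le t\le t_c$, use $U_N(t)\le B_N(t)\le B_N(0)+O(\sqrt N)$. For $t>t_c$, the definition of $t_c$ and Lemma~\ref{lem:mono} give $\liminf U_N(t)/N<u$. Apply Lemma~\ref{lem:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ZB}]
Since $U_{N_0}(1)=0$, Lemma~\ref{lem:scale} applies with $t=1$ to every large even $N_0$. At the resulting size,
\[
 \EE(\mathrm{MaxCut}+\mathrm{MinBis})=\frac{dN}2-U_N(-1)+B_N(1)\le\frac{dN}2-cN+o(N),
\]
because $U_N(-1)\ge uN-o(N)$ by Lemma~\ref{lem:mono}. Now use concentration, condition on simplicity, and decrease $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
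For the underlying graph we have $R_{\min}=\mathrm{MinBis}/2$ and $R_{\max}\le\mathrm{MaxCut}/2$. Its law is that of the $4$-regular pairing model, weighted by the number of Eulerian orientations. The mean of that number is
\[
 6^N(2N)!/(4N-1)!!=O\bigl(\sqrt N(3/2)^N\bigr).
\]
By Schrijver's theorem \cite{Sch}, every simple $4$-regular graph has at least $(3/2)^N$ Eulerian orientations. At the sizes given by Theorem~\ref{thm:ZB}, the event of that theorem therefore has probability $\Omega(N^{-1/2})$ in the directed model. Azuma's inequality for the directed pairing raises this probability to $1-o(1)$ once $c$ is decreased.
\end{proof}

\section{Conclusion and outlook}\label{sec:end}

On random cubic and quartic graphs, fixing the magnetization at zero does not reduce the ferromagnet to the spin glass. The constrained energy density fails to converge to the spin glass value as soon as the bias passes the threshold of the unconstrained model. No fluctuation of the degrees is needed, because clusters of zero cost can absorb the magnetization. This suggests that cavity calculations for balanced partitions should allow asymmetric field distributions even on regular graphs.

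Several questions remain. The argument uses compactness, so it gives no numerical value for the gap, which may be very small. It also gives the gap only along a sequence of sizes with bounded ratios. Convergence of $B_N(1)/N$ would extend it to all large even $N$.

We expect the same conclusions for every $d\ge5$, but we have not proved them. The difficulty lies in Lemma~\ref{lem:rigid}: for larger $d$, the terms of order four and higher in $b$ no longer form a square.

Finally, Xu and Zhou \cite{XZ} predict a positive ground-state entropy for segmentations with many layers. It would be interesting to know whether the same degeneracy weakens the equal-size constraint there, and how this affects the extrapolation to the minimum feedback arc set.

\begin{thebibliography}{99}
\small

\bibitem{AC} M. Aizenman, P. Contucci, On the stability of the quenched state in mean-field spin-glass models, J. Stat. Phys. 92 (1998) 765--783.

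\bibitem{ASS} M. Aizenman, R. Sims, S. L. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, Phys. Rev. B 68 (2003) 214403.

\bibitem{AL} P. M. Aronow, P. Lopatto, Maximum cut and maximum bisection in random regular graphs, arXiv:2609.19057 (2026).

\bibitem{Ban} A. S. Bandeira, Ten lectures and forty-two open problems in the mathematics of data science, MIT lecture notes (2015).

\bibitem{BGT} M. Bayati, D. Gamarnik, P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. 41 (2013) 4080--4115.

\bibitem{BK} R. M. Burton, M. Keane, Density and uniqueness in percolation, Commun. Math. Phys. 121 (1989) 501--505.

\bibitem{CKR} T. Castellani, F. Krzakala, F. Ricci-Tersenghi, Spin glass models with ferromagnetically biased couplings on the Bethe lattice: analytic solutions and numerical simulations, Eur. Phys. J. B 47 (2005) 99.

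\bibitem{CLMS} A. Coja-Oghlan, P. Loick, B. F. Mezei, G. B. Sorkin, The Ising antiferromagnet and max cut on random regular graphs, SIAM J. Discrete Math. 36 (2022) 1306--1342.

\bibitem{CP} A. Coja-Oghlan, W. Perkins, Spin systems on Bethe lattices, Commun. Math. Phys. 372 (2019) 441--523.

\bibitem{DMS} A. Dembo, A. Montanari, S. Sen, Extremal cuts of sparse random graphs, Ann. Probab. 45 (2017) 1190--1217.

\bibitem{FL} S. Franz, M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. 111 (2003) 535--564.

\bibitem{FLT} S. Franz, M. Leone, F. L. Toninelli, Replica bounds for diluted non-Poissonian spin systems, J. Phys. A 36 (2003) 10967--10985.

\bibitem{FA} Y. Fu, P. W. Anderson, Application of statistical mechanics to NP-complete problems in combinatorial optimisation, J. Phys. A 19 (1986) 1605--1620.

\bibitem{Huang} B. Huang, Convergence of maximum bisection ratio of sparse random graphs, Electron. Commun. Probab. 23 (2018); arXiv:1802.01619.

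\bibitem{MP} M. M\'ezard, G. Parisi, Mean-field theory of randomly frustrated systems with finite connectivity, Europhys. Lett. 3 (1987) 1067--1074.

\bibitem{PT} D. Panchenko, M. Talagrand, Bounds for diluted mean-fields spin glass models, Probab. Theory Relat. Fields 130 (2004) 319--336.

\bibitem{Salez} J. Salez, The interpolation method for random graphs with prescribed degrees, Combin. Probab. Comput. 25 (2016) 436--447.

\bibitem{Sch} A. Schrijver, Bounds on the number of Eulerian orientations, Combinatorica 3 (1983) 375--380.

\bibitem{SZ} P. \v Sulc, L. Zdeborov\'a, Belief propagation for graph partitioning, J. Phys. A 43 (2010) 285003.

\bibitem{WS} K. Y. M. Wong, D. Sherrington, Graph bipartitioning and spin glasses on a random network of fixed finite valence, J. Phys. A 20 (1987) L793--L799.

\bibitem{Wor} N. C. Wormald, Models of random regular graphs, in: Surveys in Combinatorics 1999, Cambridge University Press, 239--298.

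\bibitem{XZ} Y.-Z. Xu, H.-J. Zhou, Optimal segmentation of directed graph and the minimum number of feedback arcs, arXiv:1705.05946 (2017).

\bibitem{ZB} L. Zdeborov\'a, S. Boettcher, A conjecture on the maximum cut and bisection width in random regular graphs, J. Stat. Mech. (2010) P02020.

\end{thebibliography}

\end{document}
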